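# An All-or-Nothing Tradeoff Between Blackouts and Speed in One-Way Allocation of Substitutable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks how much faster price-based resource allocation becomes when a few blackouts are tolerated. A supplier broadcasts prices for $m$ substitutable resources to users with strongly concave utilities, and it observes only the total consumption of each resource. A blackout is an iteration in which some capacity is exceeded. Let $K=PL/\epsilon$, where $P$ is the price range, $L$ is the Lipschitz constant of demand, and $\epsilon$ is the target average mismatch between supply and demand. Without blackouts, $O(K)$ iterations suffice. For one resource, $k$ blackouts reduce this to $(k+1)K^{1/(k+1)}$. We prove that for $m\ge2$ and large $K$ no such gradual tradeoff exists. Put $\nu=\min\{m,\sqrt K\}$. For an absolute constant $c>0$, every algorithm with $k+1\le c\nu\log K/\log\nu$ needs $\Omega(K/\log K)$ iterations in the worst case, even with randomization and unlimited bandwidth. Up to a factor $O(\log\nu)$, this number of blackouts is the entire running time of methods that ignore overloads. For $m\geq\sqrt K$, the complexity falls from $\Theta(K)$ to $O(\sqrt K)$ when the budget of blackouts crosses order $\sqrt K$. We also determine the tradeoff in high dimension when the mismatch is measured in the Euclidean norm from a warm start. There, up to a similar threshold, $k$ violations buy a speedup of order exactly $\sqrt{k+1}$.

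## I. INTRODUCTION

Power grids and data networks share scarce resources among users whose preferences the operator does not know. Dual decomposition does this through prices [1]–[3], and it can run over a one-way channel: the supplier broadcasts prices, the users consume, and the supplier reads the total consumption from its meters. Every trial price is then a physical experiment. If a price is too low, demand exceeds capacity and there is a blackout. The designer must therefore weigh the speed of an algorithm against the number of blackouts it causes.

For one resource, the two extreme choices are understood. Magnússon, Enyioha, Li, and Fischione [4] introduced primal feasible (PF) codes, which never cause a blackout, and showed that they need about $K=PL/\epsilon$ one-bit iterations. If feasibility is dropped, order $\log(1/\epsilon)$ bits suffice [5]. For several resources, Turan and Alizadeh [6] gave a feasible dual method and named its acceleration as an open direction. Faster feasible methods exist with individual prices and smoother utilities [7]. These works either forbid blackouts or do not count them. Between the extremes, one resource resembles the egg-dropping puzzle, where each additional permitted failure lowers the exponent of the running time. Such gains persist in the two- and three-dimensional puzzles of [8]. In optimization, overshooting has been used to prove lower bounds for nonadaptive methods [9], [10], but not to relate the running time to the number of overshoots.

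### A. Contributions of This Work

We study this relation for $m$ substitutable resources, such as time slots or alternative supply points. Our main result, Theorem 1, shows that the egg-dropping tradeoff disappears as soon as $m\ge 2$. An algorithm must either be almost as slow as a PF-code, or cause almost as many blackouts as an unrestricted method has iterations. The table gives the worst-case number of iterations with at most $k$ blackouts. It assumes that $K$ is large, that $c$ is a small constant, and that $c'$ is a large one.

| Resources | Blackouts allowed | Iterations |
|---|---|---|
| $m=1$ | any $k$ | at most $(k+1)K^{1/(k+1)}$ |
| fixed $m\ge2$ | $k+1\le c\log K$ | $\Omega(K/(k+1))$ and $O(K)$ |
| fixed $m\ge2$ | $k\ge c'm\log K$ | $O(\log K)$ |
| $m\ge\sqrt K$ | $k+1\le c\sqrt K$ | $\Theta(K)$ |
| $m\ge\sqrt K$ | $k\ge c'\sqrt K$ | $O(\sqrt K)$ |

The lower bounds allow randomization and unlimited bandwidth. The $O(K)$ bound is achieved with no blackouts and one bit per resource per iteration. The upper bounds in the table use classical ideas and serve to locate the threshold.

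Our second result, Theorem 3, concerns reserves that are pooled across resources. Here the mismatch starts below a level $\rho$ in the Euclidean norm, and a violation occurs when it exceeds $2\rho$. We show that constant momentum gains a factor of order $\sqrt{k+1}$ with at most $k$ violations. In dimension at least $600(k+1)$ this is optimal among all first-order methods, until $k$ reaches the order of the running time of accelerated methods.

Our hard instances are smoothed maxima of affine functions, as in [11]–[13]. The new ingredients are a method for charging discoveries to blackouts (Lemma 2) and a multi-stage construction whose stages cannot be skipped (Lemma 3). The instances use loads that can move between resources, so they do not cover the fixed-route model of [1], [6]. For general $m$ our bounds leave logarithmic gaps, which are stated after Corollary 1.

### B. Notation and Definitions

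We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_1$ for the 1-norm, $\mathbf 1$ for the all-ones vector, and $[z]^+=\max\{z,0\}$. Vector inequalities hold entrywise, and $\log$ is the natural logarithm. A function is $L$-smooth if its gradient is $L$-Lipschitz in the 2-norm. A function $U$ is $\mu$-concave if $U+\frac\mu2\|\cdot\|^2$ is concave. Constants in $O$, $\Omega$, and $\Theta$ are absolute unless $m$ is said to be fixed.

## II. PROBLEM FORMULATION AND RELATED BACKGROUND

Subsection II-A states the allocation problem and its dual. Subsection II-B defines the algorithms and the complexity measure.

### A. Resource Allocation and Dual Decomposition

A supplier shares $m$ resources with capacities $C\in\mathbb R^m_+$ among $N$ users:

$$
\underset{x^1,\dots,x^N}{\text{maximize}}\ \sum_{u=1}^N U_u(x^u)\quad\text{subject to}\quad \sum_{u=1}^N x^u\le C,\quad x^u\in\mathcal X_u. \tag{1}
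$$

**Assumption 1.** *(Convex) Each $\mathcal X_u\subseteq\mathbb R^m_+$ is compact and convex, and each $U_u$ is continuous and $\mu$-concave on $\mathcal X_u$.*

At a price $p\in\mathbb R^m$, user $u$ consumes the maximizer of $U_u(x)-\langle p,x\rangle$ over $\mathcal X_u$. Let $x(p)\in\mathbb R^m$ be the total consumption. The dual function and its gradient are

$$
D(p)=\langle p,C\rangle+\sum_{u=1}^N\max_{x\in\mathcal X_u}\{U_u(x)-\langle p,x\rangle\},\qquad \nabla D(p)=C-x(p).
$$

The function $D$ is convex and $L$-smooth with $L=N/\mu$ [14, Prop. 12.60].

**Assumption 2.** *(Well Posed) We have $\nabla D(P\mathbf 1)\ge0$, and $\nabla D(p^\star)=0$ for some $p^\star\in[0,P]^m$.*

**Assumption 3.** *(Substitutes) For $l\ne j$, the demand $x_j(p)$ is nondecreasing in $p_l$.*

**Definition 1.** $\mathcal D^m_{P,L}$ is the class of problems (1) that satisfy Assumptions 1–3 with $N/\mu=L$.

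For $m=1$, Assumption 3 is vacuous and we recover the setting of [4]. Our lower bounds remain valid for every larger class.

### B. Communication Model: One-Way Communication

The initial price is $p(0)=P\mathbf 1$. At iteration $t$, the supplier broadcasts a message from which all users compute the same price $p(t)\in\mathbb R^m$. The users consume, and the supplier measures $\nabla D(p(t))$. An *algorithm* chooses $p(t)$ as an arbitrary measurable function of earlier measurements and a random seed. Every iteration uses at least one bit, so lower bounds on iterations are also lower bounds on bits.

**Definition 2.** Iteration $t$ is a *blackout* if some entry of $\nabla D(p(t))$ is negative. A price $p$ is *$\epsilon$-accurate* if $\frac1m\|\nabla D(p)\|_1\le\epsilon$. Let $K=PL/\epsilon\geq2$. We denote by $T^\star(m,K,k)$ the least $T$ for which some algorithm does the following on every problem in $\mathcal D^m_{P,L}$, with probability at least $2/3$: it posts an $\epsilon$-accurate price at an iteration $t\le T$, with at most $k$ blackouts up to and including $t$.

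## III. WHAT DOES A BLACKOUT BUY?

Subsection III-A shows that blackouts are very valuable for one resource. Subsections III-B and III-C show that they are almost worthless for two or more.

### A. One Resource

The following is the classical egg-dropping strategy, with a last stage that is the PF-code of [4].

**Proposition 1.** *$T^\star(1,K,k)\le(k+1)K^{1/(k+1)}$, using one bit per iteration.*

*Proof.* Let $d=\lceil K^{1/(k+1)}\rceil$, $u_l=P/d^l$, and $q=P$. In stage $l=1,\dots,k+1$, post $q-u_l,q-2u_l,\dots$ until a blackout occurs or $d-1$ prices have been posted. Then reset $q$ to the last feasible price. The broadcast bit reports whether a blackout occurred.

By induction, $D'(q-u_l)\le0\le D'(q)$ after stage $l$. Since $Lu_{k+1}\le\epsilon$, the final $q$ is $\epsilon$-accurate. Each of the first $k$ stages has at most one blackout. Until an accurate price appears, every feasible price has $D'>\epsilon$, so a step of length $u_{k+1}$ from it is feasible. Hence the last stage has no blackout before then. At most $(k+1)(d-1)$ prices are posted. $\square$

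### B. Lower Bound for Two or More Resources

**Theorem 1 (Lower Bound).** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $m\ge2$ and $K\ge K_0$, and put*

$$
\nu=\min\{m,\sqrt K\},\qquad Q=\frac{\nu\log K}{\log\nu}.
$$

*If $k+1\le cQ$, then*

$$
T^\star(m,K,k)\ \ge\ \frac{cK}{1+k/\nu}. \tag{2}
$$

The bound is $\Omega(K/\log K)$ throughout this range, and it is $\Omega(K)$ when $k+1\le c\nu$.

The hard instance contains a load that moves to whichever resources are most attractive. It fits within the capacities only when it is spread over most of them, which confines the prices to a narrow channel. The channel has many hidden bends. Finding a bend takes either a blackout or a slow approach, and finding the channel again after jumping ahead takes order $Q$ blackouts.

**Example 1.** Fix integers $n\ge2$ and $J\ge1$ and a number $G>0$. Put

$$
\gamma=\frac1{4J},\qquad W=\frac{\gamma^2}8,\qquad \sigma=\frac{9G}{2PL},\qquad \beta=\frac\sigma W=\frac{576J^2G}{PL},
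$$

and assume $\beta\le1$. There are $n$ resources, each with capacity $C_j=3G/(2n)$. We use the coordinates $r_j=1-p_j/P$.

The load has an *idle mode* with value $a_\emptyset=\sigma$. For each resource $j$ and each *stage* $i\in\{0,\dots,J\}$, it also has a mode $(j,i)$ with value

$$
a_{j,i}(r)=s_ir_j-\gamma^2i(i+1)+b_{j,i},\qquad s_i=1+2\gamma i\in[1,\tfrac32].
$$

The offsets are $b_{j,0}=0$ and $b_{j,i}=\xi_{j,i}+\sum_{l=1}^i\eta_{j,l}$ for $i\ge1$. The $\xi_{j,i}$ are uniform on $[0,W]$, the $\eta_{j,l}$ are uniform on $[0,W/J]$, and all are independent. Thus $0\le b_{j,i}\le2W$. With $w$ ranging over the probability vectors on the modes, let

$$
D(p)=\langle p,C\rangle+GP\,\Phi(r),\qquad \Phi(r)=\max_w\Big\{\sum_ew_ea_e(r)-\frac\sigma2\|w\|^2\Big\}.
$$

The maximizing weights and the resulting demand are

$$
w_e=\frac{[a_e-\lambda]^+}{\sigma},\qquad x_j(p)=G\sum_{i}s_iw_{j,i}, \tag{3}
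$$

where the *level* $\lambda$ is the unique number that makes the weights sum to one. A mode is *active* if its weight is positive. Since no weight exceeds one,

$$
e\text{ active}\quad\Longrightarrow\quad a_e>a_{e'}-\sigma\ \text{ for every mode }e'. \tag{4}
$$

Deleting inactive modes changes neither $\Phi$ nor the other weights. Adding a common constant to all values does not change the weights.

The next three lemmas are proved in the Appendix.

**Lemma 1.** *For all values of the offsets, Example 1 has the following properties.*

*i) Mode $(j,i)$ is active only if $r_j\in I_i=((i-\frac14)\gamma,(i+\frac54)\gamma)$, where $I_0$ is extended to $-\infty$ and $I_J$ to $+\infty$. Every real number lies in at most two of these intervals.*

*ii) $D$ is the dual function of a problem in $\mathcal D^n_{P,L}$, with any prescribed number of users. Moreover, $x(P\mathbf 1)=0$, and $\nabla D(p^\star)=0$ for some $p^\star\in[P/2,P]^n$.*

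*iii) If $\|\nabla D(p)\|_1<G/8$, then more than $n/2$ resources have an active mode of stage greater than $J/2$.*

*iv) Let $1\le h<J$. If $\max_jr_j\le(h+\frac12)\gamma$, no mode of stage greater than $h$ is active. Otherwise, the idle mode and all modes of stage less than $h$ are inactive.*

Fix $\omega\in(0,1)$. Call an iteration *heavy* if $\sum_iw_{j,i}>\omega$ for some resource $j$. A *run* of an algorithm on Example 1 is stopped after $T$ iterations or after its $(k+1)$-st heavy iteration, whichever comes first. Let $Z$ be the number of modes of stage at least $1$ that are ever active during the run. From now on, $\alpha=1/600$.

**Lemma 2 (Few Modes Are Found).** *Suppose that*

$$
k+1\le\alpha nJ,\qquad 2\beta nJ\le1,\qquad T\le\frac{\alpha^2J}{4\beta\omega}.
$$

*Then every algorithm has $\mathbb E Z\le4\alpha nJ$. This remains true if the algorithm also observes the values of $D$.*

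For $1\le h<J$, call an iteration *$h$-deep* if $\max_jr_j>(h+\frac12)\gamma$. Call it an *$h$-jump* if more than $n/2$ resources have an active mode of stage greater than $h$. By Lemma 1-iv), every $h$-jump is $h$-deep.

**Lemma 3 (Stages Cannot Be Skipped).** *Suppose that $2\beta J\le1$. For every algorithm and every $1\le h<J$, the probability that one of the first $k+1$ $h$-deep iterations is an $h$-jump is at most*

$$
(2n+3)^{k+1+n}\,(2\beta J)^{\lfloor n/2\rfloor}.
$$

### C. Proof of the Lower Bound

*Proof of Theorem 1.* Let $n=\min\{m,\lfloor\sqrt K/200\rfloor\}$ and $\Lambda=\log K/\log n$. For large $K_0$ we have $n\ge2$ and $\nu/400\le n\le\nu$. For $c\le10^{-7}$, the hypothesis therefore gives

$$
k+1\le n\Lambda/25000. \tag{5}
$$

Use Example 1 with

$$
G=32n\epsilon,\qquad J=\Big\lceil\frac{k+1}{\alpha n}\Big\rceil,\qquad\omega=\frac3{2n}.
$$

Then $\beta=18432\,nJ^2/K$. By (3), every heavy iteration is a blackout. Let

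$$
T=\Big\lfloor\frac{\alpha^2J}{4\beta\omega}\Big\rfloor=\Big\lfloor\frac{\alpha^2K}{110592\,J}\Big\rfloor.
$$

Since $J=O(1+k/\nu)$, it suffices to prove that $T^\star(m,K,k)>T$.

Say that a run *solves* Example 1 if $\|\nabla D(p(t))\|_1<G/8$ at some $t\le T$, with at most $k$ heavy iterations up to and including $t$. We first show that this has probability at most $1/4$.

*Case $J=1$.* Here $2\beta n=36864\,n^2/K\le1$, so Lemma 2 applies. By Lemma 1-iii), a solving run has $Z>n/2$. By Markov's inequality, this has probability at most $8\alpha<1/4$.

*Case $J\ge2$.* Now $k+1>\alpha n$. Hence (5) gives $\Lambda>8$ and $J\le2(k+1)/(\alpha n)\le\Lambda$. In particular, $n\le K^{1/8}$ and $J\le\log_2K$. For large $K_0$ it follows that

$$
2\beta nJ=36864\,n^2J^3/K\le K^{-1/2}, \tag{6}
$$

so Lemmas 2 and 3 apply. By Lemma 2, $Z\le32\alpha nJ$ with probability at least $7/8$.

Consider a solving run with $Z\le32\alpha nJ$. Since $\lfloor J/2\rfloor\ge J/3$, there is a stage $1\le h\le J/2$ in which at most $96\alpha n<n/6$ modes are ever active. Take any $h$-deep iteration that is not heavy. By Lemma 1-iv), all weight lies on modes of stage at least $h$. Each resource carries weight at most $3/(2n)$, so at least $2n/3$ resources have such an active mode. More than $n/2$ of them must have an active mode of stage greater than $h$, so the iteration is an $h$-jump.

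Thus every $h$-deep iteration before the first $h$-jump is heavy. By Lemma 1-iii), the solving iteration is an $h$-jump. Hence the first $h$-jump is among the first $k+1$ $h$-deep iterations.

We bound the probability of this event by Lemma 3 and a union bound over $h$. We have $2n+3\le n^3$, $k+1+n\le601(k+1)$, and $n^\Lambda=K$. Hence (5) gives $(2n+3)^{k+1+n}\le K^{n/12}$. By (6) and $\lfloor n/2\rfloor\ge n/3$, we have $(2\beta J)^{\lfloor n/2\rfloor}\le K^{-n/6}$. The union bound is therefore at most $K^{-1/6}\log_2K$, which is at most $1/8$ for large $K_0$. So the run solves Example 1 with probability at most $1/4$.

*From $n$ to $m$ resources.* Take $B=\lfloor m/n\rfloor>m/(2n)$ independent copies of Example 1 on disjoint sets of resources. Give any remaining resources zero capacity and zero demand. Adding the utilities of the copies gives a problem in $\mathcal D^m_{P,L}$. From the viewpoint of one copy, the other copies are part of the random seed. Hence each copy is solved with probability at most $1/4$.

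Suppose that an algorithm posts an $\epsilon$-accurate price within $T$ iterations and with at most $k$ blackouts. At that price, at most $m\epsilon/(G/8)=m/(4n)<B/2$ copies have a gradient of 1-norm at least $G/8$. So more than half of the copies are solved. By Markov's inequality this has probability at most $1/2$. For some values of the offsets, the success probability is therefore less than $2/3$. $\square$

The same bound applies to welfare. On these instances, a feasible price $p$ loses at least $\langle p^\star,\nabla D(p)\rangle\ge\frac P2\|\nabla D(p)\|_1$ in total utility, because the optimal allocation maximizes the Lagrangian at $p^\star$. Thus (2) also holds for the goal of reaching a feasible allocation with utility loss at most $mP\epsilon/2$.

## IV. SCHEMES ON THE TWO SIDES OF THE THRESHOLD

This section compares Theorem 1 with a scheme that has no blackouts and with schemes that do not restrict them.

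### A. Scheme 1: No Blackouts

We run the time-varying code of [4] on every resource. Given a threshold $\tau(t)$, the supplier sends one bit per resource, and the users update

$$
p_j(t+1)=\begin{cases}p_j(t)-\tau(t)/L&\text{if }\partial_jD(p(t))\ge\tau(t),\\ p_j(t)&\text{otherwise.}\end{cases} \tag{7}
$$

Let $l_0\ge0$ be the least integer with $2^{l_0}\ge K/4$. In phases $l=l_0,\dots,0$, use the threshold $\tau=2^{l-1}\epsilon$ for $\lceil8PL/\tau\rceil$ iterations. The feasibility argument is the monotonicity familiar from descending auctions for substitutes [15].

**Theorem 2.** *On every problem in $\mathcal D^m_{P,L}$, the code (7) causes no blackout and posts an $\epsilon$-accurate price within $33K$ iterations.*

*Proof.* Write $g=\nabla D(p)$. Lowering the other prices cannot decrease $g_j$, by Assumption 3. Lowering $p_j$ by $\tau/L$ decreases $g_j$ by at most $\tau$. Hence $g\ge0$ is preserved.

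If $p\ge p^\star$, the same two facts give $g_j\le L(p_j-p_j^\star)$. So $p\ge p^\star$ is also preserved. By convexity, the gap $\Delta=D(p)-D(p^\star)$ satisfies $\Delta\le P\|g\|_1$.

By smoothness, one iteration decreases $D$ by at least $\frac\tau{2L}\sum_{j:g_j\ge\tau}g_j$. This exceeds $m\tau^2/(2L)$ whenever $\|g\|_1>2m\tau$. If a phase starts with $\Delta\le4mP\tau$, it must therefore contain an iterate with $\|g\|_1\le2m\tau$. It then ends with $\Delta\le2mP\tau$, which is the starting condition for the next phase.

The first phase satisfies this condition because $\Delta\le LmP^2/2$ and $\tau\ge PL/8$. In the last phase $2\tau=\epsilon$. The total length is at most $32K+l_0+1\le33K$. $\square$

### B. Scheme 2: Unrestricted Blackouts

The following known methods use real-valued prices, and any of their iterations may be a blackout.

**Proposition 2.** *Every problem in $\mathcal D^m_{P,L}$ can be solved to $\epsilon$-accuracy in $O(\min\{\sqrt K,\,m\log K\})$ iterations.*

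*Proof.* It suffices to reach $\|\nabla D\|\le\sqrt m\,\epsilon$. After $t$ steps, Nesterov's method [16] gives a price $q$ with $D(q)-D(p^\star)\le2LmP^2/(t+1)^2$. Another $t$ steps of OGM-G give $\|\nabla D\|^2\le4L(D(q)-D(p^\star))/(t+1)^2$ [17, Thm. 6.1 and Rem. 3.1]. So $t=O(\sqrt K)$ suffices.

Alternatively, use the center-of-gravity method on $[0,P]^m$, whose queries depend only on gradients. One of its first $t$ prices has $D-D(p^\star)\le\frac12LmP^2(1-1/e)^{t/m}$ [18, Thm. 2.1]. Since $\|\nabla D\|^2\le2L(D-D(p^\star))$, it suffices to take $t=O(m\log K)$. $\square$

Combining Theorems 1 and 2 with Proposition 2 gives the tradeoff.

**Corollary 1 (All or Nothing).** *There are absolute constants $c,c'>0$ such that, for $m\ge2$ and $K\ge K_0$:*

*i) If $k+1\le cQ$, then $cK/(1+k/\nu)\le T^\star(m,K,k)\le33K$.*

*ii) If $k\ge c'\min\{\sqrt K,m\log K\}$, then $T^\star(m,K,k)\le c'\min\{\sqrt K,m\log K\}$.*

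The two thresholds have the same order when $m$ is fixed and when $m\ge\sqrt K$. In general they differ by a factor $O(\log\nu)$. We do not know whether that factor can be removed, nor the exact order of $T^\star$ when $k$ is much larger than $\nu$ but below $cQ$.

## V. POOLED RESERVES

So far, overloading a single resource has counted as a blackout. Suppose instead that a common reserve absorbs any mismatch of Euclidean norm up to $2\rho$. In this section, $D:\mathbb R^m\to\mathbb R$ is any convex $L$-smooth function with a minimizer $p^\star$. A starting point is given with

$$
\|p(0)-p^\star\|\le R,\qquad\|\nabla D(p(0))\|\le\rho.
$$

A *violation* is an iteration with $\|\nabla D(p(t))\|>2\rho$. The goal is $\|\nabla D(p(t))\|\le\rho/16$. Put $\kappa=LR/\rho$.

Write $g_t=\nabla D(p(t))$. For $M\ge1$, consider the iteration

$$
p(t+1)=p(t)-\frac{g_t+(M-1)v_t}{L},\qquad v_{t+1}=v_t+\frac{g_{t+1}-v_t}M,\qquad v_0=g_0. \tag{8}
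$$

This is Nesterov's method with constant momentum $1-1/M$, started with a nonzero velocity.

**Theorem 3.** *i) With $M=\sqrt{k+1}$, the method (8) has at most $k$ violations over its entire infinite run. It reaches the goal within $O(\kappa/\sqrt{k+1}+k+1)$ iterations.*

*ii) There is an absolute constant $c>0$ such that the following holds when $k+1\le c\sqrt\kappa$ and $m\ge600(k+1)$. Every algorithm that reaches the goal with at most $k$ violations, with probability at least $2/3$ on every instance, needs at least $c\kappa/\sqrt{k+1}$ iterations in the worst case. This holds even if it observes the values of $D$.*

In the range of ii), the complexity is thus $\Theta(\kappa/\sqrt{k+1})$, which is always $\Omega(\kappa^{3/4})$. Once $k$ exceeds a large multiple of $\sqrt\kappa$, the accelerated method in Proposition 2 needs only $O(\sqrt\kappa)$ iterations.

*Proof.* i) Scale $D$ so that $L=1$. We use the shifted points of smooth convex interpolation [19] and an aggregate affine minorant, as in bundle methods [20]. Let

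$$
z_t=p(t)-g_t,\qquad F_t=D(p(t))-\tfrac12\|g_t\|^2\ \ge\ D(p^\star).
$$

The standard inequality $D(p(s))\ge D(p(t))+\langle g_t,p(s)-p(t)\rangle+\frac12\|g_s-g_t\|^2$ is equivalent to

$$
F_s\ge F_t+\langle g_t,z_s-z_t\rangle\qquad\text{for all }s,t. \tag{9}
$$

By (8), $z_{t+1}-z_t=-Mv_{t+1}$.

Define affine functions by $\ell_0(z)=F_0+\langle g_0,z-z_0\rangle$ and

$$
\ell_{t+1}(z)=\big(1-\tfrac1M\big)\ell_t(z)+\tfrac1M\big(F_{t+1}+\langle g_{t+1},z-z_{t+1}\rangle\big).
$$

Then $\ell_t$ has gradient $v_t$, and (9) gives $\ell_t(z_s)\le F_s$ for all $s$. Put $\delta_t=F_t-\ell_t(z_t)\ge0$, so that $\delta_0=0$. Using (9) once more,

$$
\begin{aligned}
\delta_{t+1}&\le F_{t+1}-\ell_t(z_{t+1})=\delta_t+F_{t+1}-F_t-\langle v_t,z_{t+1}-z_t\rangle\\
&\le\delta_t+\langle g_{t+1}-v_t,z_{t+1}-z_t\rangle=\delta_t-M^2\langle v_{t+1}-v_t,v_{t+1}\rangle\\
&=\delta_t-\tfrac{M^2}2\big(\|v_{t+1}\|^2-\|v_t\|^2\big)-\tfrac12\|g_{t+1}-v_t\|^2.
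\end{aligned}
$$

Summing over $t$ yields

$$
\|v_t\|\le\rho\ \text{ for all }t,\qquad\sum_{t\ge0}\|g_{t+1}-v_t\|^2\le M^2\rho^2. \tag{10}
$$

Each violation contributes more than $\rho^2$ to this sum. So there are fewer than $M^2=k+1$ violations.

For the rate, note that $g_{t+1}=v_{t+1}+(M-1)(v_{t+1}-v_t)$. By (9),

$$
F_{t+1}-F_t\le-M\langle g_{t+1},v_{t+1}\rangle\le-M\|v_{t+1}\|^2-\tfrac{M(M-1)}2\big(\|v_{t+1}\|^2-\|v_t\|^2\big).
$$

Since $F_0-F_t\le\rho R$, summing gives $\sum_{t\ge0}\|v_t\|^2\le\rho R/M+M\rho^2$. Together with (10), this gives

$$
\sum_{t\ge1}\|g_t\|^2\le\rho^2\big(2\kappa/M+4M^2\big).
$$

Hence the goal is reached within $\lceil256(2\kappa/M+4M^2)\rceil$ iterations.

ii) Use Example 1 with

$$
J=1,\qquad n=600(k+1),\qquad P=R/\sqrt n,\qquad G=\tfrac23\rho\sqrt n,\qquad\omega=5/\sqrt n,
$$

and let $D$ be independent of the other $m-n$ coordinates. By Lemma 1-ii), $p(0)=P\mathbf 1$ is a valid starting point. In a heavy iteration, some resource has $x_j-C_j>3G/\sqrt n=2\rho$, so the iteration is a violation.

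We have $\beta=384n/\kappa$. For small $c$, Lemma 2 therefore applies to every $T\le\alpha^2\kappa/(7680\sqrt n)$. At the goal, $\|\nabla D\|_1\le\sqrt n\rho/16<G/8$, so $Z>n/2$ by Lemma 1-iii). This has probability at most $8\alpha<2/3$. $\square$

## APPENDIX

*Proof of Lemma 1.* Let $\bar a_i(y)=s_iy-\gamma^2i(i+1)$, so that

$$
\bar a_i(y)-\bar a_{i-1}(y)=2\gamma(y-i\gamma). \tag{11}
$$

Recall that $\sigma\le W=\gamma^2/8\le1/128$.

i) Suppose that $(j,i)$ is active. If $i\ge1$, compare it with $(j,i-1)$ using (4) and (11). This gives $2\gamma(r_j-i\gamma)>-\sigma-2W\geq-3\gamma^2/8$, so $r_j>(i-\frac14)\gamma$. If $i<J$, comparison with $(j,i+1)$ gives $r_j<(i+\frac54)\gamma$ in the same way. The intervals $I_i$ and $I_{i'}$ are disjoint when $|i-i'|\ge2$.

ii) The weights (3) are continuous and piecewise affine in $r$. On a region with active set $\mathcal A$,

$$
\nabla^2\Phi=\frac1\sigma S^{\mathsf T}\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{|\mathcal A|}\Big)S,
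$$

where the rows of $S$ are the gradients of the active values $a_e$. Each row is nonnegative and has at most one nonzero entry, so $S^{\mathsf T}S$ is diagonal. By i), its entries are at most $2(3/2)^2=9/2$. Hence $0\preceq\nabla^2D\preceq\frac GP\cdot\frac9{2\sigma}I=LI$. The off-diagonal entries of $\nabla^2D$ are nonpositive, which gives Assumption 3.

Let $\mathcal X$ be the polytope of vectors $x$ with $x_j=G\sum_is_iw_{j,i}$ for some probability vector $w$. Let $U(x)$ be the maximum of $GP(\sum_ew_ea_e(\mathbf 1)-\frac\sigma2\|w\|^2)$ over these $w$. Then $U$ is concave and continuous on $\mathcal X$, and

$$
\max_{x\in\mathcal X}\{U(x)-\langle p,x\rangle\}=GP\,\Phi(r).
$$

The right side is $L$-smooth in $p$, so $U$ is $(1/L)$-concave [14, Prop. 12.60]. Give each of $N$ users the utility $U(Nx)/N$ on $\mathcal X/N$. Assumption 1 then holds with $\mu=N/L$, and the dual function is $D$.

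At $r=0$, modes of positive stage are inactive by i). Modes of stage $0$ have value $0=a_\emptyset-\sigma$, so they are inactive by (4). Thus $x(P\mathbf 1)=0$.

Finally, take $r_j=\frac12-\frac23b_{j,J}\in[0.48,0.5]$. By i), no mode of stage less than $J$ is active. The modes $(j,J)$ have a common value of at least $5/8$, so the idle mode is inactive too. Each $(j,J)$ has weight $1/n$, and hence $x=C$.

iii) Let $g=\nabla D(p)$ and $\bar w_j=\sum_iw_{j,i}$. Let $\mathcal F$ be the set of resources with an active mode of stage greater than $J/2$. We have $x_j\le\frac32G\bar w_j$ for $j\in\mathcal F$, and $x_j\le\frac54G\bar w_j$ otherwise. Since $x_j\ge\frac{3G}{2n}-|g_j|$,

$$
1\ge\sum_j\bar w_j\ge\frac{|\mathcal F|}n+\frac65\cdot\frac{n-|\mathcal F|}n-\frac{4\|g\|_1}{5G}.
$$

Thus $(n-|\mathcal F|)/n\le4\|g\|_1/G<1/2$.

iv) The first claim follows from i). For the second, suppose that $r_j>(h+\frac12)\gamma$. By (11), $a_{j,h}\ge r_j>2\sigma$, so the idle mode is inactive by (4). Suppose that $(j',i)$ is active with $i<h$. Then $r_{j'}<(h+\frac14)\gamma$ by i). Using (11) and $s_h\ge1$,

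$$
a_{j',i}\le\bar a_h\big((h+\tfrac14)\gamma\big)+2W\le a_{j,h}-\tfrac\gamma4+2W\le a_{j,h}-\sigma.
$$

This contradicts (4). $\blacksquare$

*Proof of Lemma 2.* Call the first activation of a mode $e$ *dominant* if, in that iteration, $w_e>\omega$ and $a_e$ exceeds the values of all other non-idle modes. An iteration contains at most one dominant activation, and it is heavy if it contains one. So a run has at most $k+1$ dominant activations.

Fix $e=(j,i)$ with $i\ge1$. Condition on the seed and on all random variables except $\xi=\xi_{j,i}$. Consider the *reduced run*, in which $e$ is deleted from the instance and the stopping rule is unchanged. If necessary, extend the algorithm arbitrarily so that it is defined on all histories. The reduced run does not depend on $\xi$. Let $r(t)$ and $\lambda_t$ be its coordinates and level at iteration $t$. Let $\theta_t$ be the value of $\xi$ for which $a_e(r(t))=\lambda_t$.

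If $\xi\le\theta_t$, restoring $e$ changes neither the weights nor $D$ at $r(t)$. Hence the real and reduced runs agree until the first $t$ with $\theta_t<\xi$. At that iteration both post the same price, and $e$ is active for the first time. Suppose that this activation is not dominant. There are two cases.

- *The weight satisfies $w_e\le\omega$.* Let $\lambda$ be the level in the real run. Since $\omega<1$, some other mode is still active. Its weight has dropped by $(\lambda-\lambda_t)/\sigma$, while the other modes have lost $w_e$ in total. Therefore $\xi-\theta_t=\sigma w_e+\lambda-\lambda_t\le2\sigma\omega$.
- *Another non-idle mode $e'$ has $a_{e'}\ge a_e$.* Then $\xi-\theta_t\le a_{e'}-\lambda_t$, which is $\sigma$ times the weight of $e'$ in the reduced run. This is at most $\sigma$, and it is at most $\sigma\omega$ if iteration $t$ of the reduced run is not heavy.

The reduced run has at most $k+1$ heavy iterations. For each of them, a non-dominant first activation confines $\xi$ to an interval of length $2\sigma$. Together they contribute probability at most $2\beta(k+1)$.

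For the other iterations, let $\mathcal T$ be the set of $t$ in the reduced run such that $r_j(t)\in I_i$ and $\theta_s\ge\alpha W$ for all $s<t$. If $\xi>\alpha W$, a first activation can occur only at some $t\in\mathcal T$, by Lemma 1-i). In a non-heavy iteration it confines $\xi$ to an interval of length $2\sigma\omega$. So the conditional probability that $e$ has a non-dominant first activation is at most

$$
\alpha+2\beta(k+1)+2\beta\omega|\mathcal T|.
$$

Let $Y_e$ be the number of iterations of the real run with $r_j\in I_i$. If $\xi\le\alpha W$, the real run reaches every $t\in\mathcal T$ and posts the same price as the reduced run. Thus the conditional expectation of $Y_e$ is at least $\alpha|\mathcal T|$. By Lemma 1-i), $\sum_eY_e\le2nT$. Removing the conditioning and summing over the $nJ$ modes gives

$$
\mathbb EZ\le(k+1)+\alpha nJ+2\beta nJ(k+1)+\frac{4\beta\omega nT}\alpha.
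$$

Each of the four terms is at most $\alpha nJ$. $\blacksquare$

*Proof of Lemma 3.* Condition on the seed and on all random variables except $y_j=\eta_{j,h+1}$ for $j=1,\dots,n$. Put $y_0=0$. Introduce nodes $0,1,\dots,n$. Node $j\ge1$ *owns* the modes $(j,i)$ with $i>h$, and node $0$ owns all other modes. The value of a mode owned by node $u$ is $y_u$ plus a known function of the price. By Lemma 1-iv), the weights at a price that is not $h$-deep do not depend on $y$.

We grow a forest on the nodes, starting with no edges. After each of the first $k+1$ $h$-deep iterations, list the trees that own an active mode. Name each tree by its smallest node, and write the names in increasing order. Then join the first listed node by an edge to every other listed node. Call the sequence of lists the *record* of the run.

A list of length $l$ adds $l-1$ edges, and a forest has at most $n$ edges. So the lists have total length at most $k+1+n$. Mark the last entry of each list and pad with blanks. This encodes the record as a word of length $k+1+n$ over $2n+3$ symbols, so there are at most $(2n+3)^{k+1+n}$ records.

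An $h$-jump puts more than $n/2$ nodes in one tree, so its record has at least $\lfloor n/2\rfloor$ edges. Since $2\beta J\le1$, it suffices to show that a fixed record with $d$ edges has probability at most $(2\beta J)^d$.

Fix such a record. Let $\delta_1,\dots,\delta_d$ be the differences $y_u-y_v$ across its edges, in order of creation. We claim that, among the vectors $y$ that produce this record, each price up to the last recorded iteration is determined by the differences across edges created before it is posted.

We argue by induction. The weights of an iteration that is not $h$-deep are determined by its price. After an $h$-deep iteration, all modes that were active belong to one tree. The differences within that tree determine the values of its modes up to a common constant. They therefore determine the weights and the measurement. The measurements determine the next price, which proves the claim.

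Suppose that an iteration joins the trees named $u$ and $v$. The largest values of the modes owned by these trees are $y_u+A_u$ and $y_v+A_v$. By the claim, $A_u$ and $A_v$ are functions of the differences created in earlier iterations. Both trees own an active mode, so (4) gives

$$
|y_u-y_v+A_u-A_v|<\sigma.
$$

Thus each $\delta_l$ lies in an interval of length $2\sigma$ determined by $\delta_1,\dots,\delta_{l-1}$.

The final forest has $n-d$ trees that do not contain node $0$. The values of $y$ at their smallest nodes, together with $\delta_1,\dots,\delta_d$, are linear coordinates for $y$ with determinant $\pm1$. By Fubini's theorem, the set of $y$ producing the record has volume at most $(2\sigma)^d(W/J)^{n-d}$. Since $y$ is uniform on $[0,W/J]^n$, the record has probability at most $(2\sigma J/W)^d=(2\beta J)^d$. $\blacksquare$
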